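# The Critical Step Size of Generalized Regularized Dual Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized regularized dual averaging (gRDA) soft-thresholds a sum of stochastic gradients at a level that grows like $n^\mu$. Its existing theory lets the step size tend to zero. We ask how large the step size can be, and give an asymptotically sharp answer for online sparse linear regression with independent Gaussian covariates. If $s$ of the $d$ standardized covariates are active, the critical step size is $8/s$, for every $\mu\in(1/2,1)$, every dimension, every noise level and all coefficient values. Stochastic gradient descent (SGD) diverges above $2/d$, and above $2/s$ even when it is told the true support. Below the critical value, suitably tuned gRDA makes no false selection, with high probability, and its average is consistent. Above it, gRDA diverges almost surely. We also show that large step sizes limit the number of coordinates in use to about $2/\gamma$, where $\gamma$ is the step size. The proofs compare the iterates with a self-similar diffusion after a random change of time.

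## 1. Introduction

A data stream is often fitted by a method that reads each observation once and moves with a fixed step size $\gamma$. In the linear model $Y_n=X_n^\top w^*+\varepsilon_n$, with $w^*\in\mathbb R^d$, the basic method is

$$w_{n+1}=w_n+\gamma X_{n+1}(Y_{n+1}-X_{n+1}^\top w_n).\tag{SGD}$$

Its iterates are dense. Regularized dual averaging (Xiao, 2010) makes them sparse at the price of a bias. Chao and Cheng (2019) removed the bias by letting the penalty grow more slowly. With the $\ell_1$ penalty, their algorithm is

$$v_{n+1}=v_n+\gamma X_{n+1}(Y_{n+1}-X_{n+1}^\top w_n),\qquad w_n=\operatorname{sgn}(v_n)(|v_n|-g_n)^+,\tag{gRDA}$$

where $g_n=\lambda n^\mu$. They take $\lambda\propto\gamma^{1/2+\mu}$ and let $\gamma\to0$. For a diagonal design and $1/2<\mu<1$, they find that the inactive coordinates vanish in the long run and the active ones behave like SGD. In practice they suggest borrowing the step size of SGD.

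How large a step size does gRDA actually tolerate? Take $X_n\sim N(0,I_d)$, and let $w^*$ have $s$ nonzero entries. Since gRDA imitates SGD on the true support, one expects at best the stability limit of that oracle, which is about $2/s$.

The first contribution of this paper is that the answer is four times larger, asymptotically as $s\to\infty$.

| Algorithm | Diverges almost surely above |
|---|---|
| SGD | $2/d$ |
| Dual averaging with any constant threshold | $2/d$ |
| SGD restricted to the true support | $2/s$ |
| gRDA with $1/2<\mu<1$ | $8/s$, and not below |

For unequal variances we give an explicit formula, and the gain over the oracle exceeds four. The results concern the discrete algorithm, at a fixed step size and over an infinite horizon. They are uniform in $d$.

The second contribution explains the gain. The gradient noise is proportional to the current error, so errors come in bursts. A burst pushes some of the relevant dual coordinates inside $[-g_n,g_n]$, where they stop feeding it. We prove an identity showing that, on a risk-weighted average, at most about $2/\gamma$ coordinates are nonzero.

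Section 2 introduces a representation of the iterates and the formula for the critical step size. Section 3 states the main theorems, and Section 4 states the sparsity identity. Section 5 lists limitations. All proofs are in the supplement.

**Related works.** The analyses of gRDA by Chao and Cheng (2019) and Chao et al. (2020) are asymptotic in $\gamma\to0$ for a fixed problem, so they do not see instability. Flammarion and Bach (2017) study dual averaging at constant step sizes that shrink with the ambient dimension. Steinhardt et al. (2014) and Ilandarideva et al. (2022) give sufficient conditions for sparse recovery, using decreasing steps and a non-Euclidean geometry respectively. Keeping the inactive coordinates at zero by a maximal inequality, as we do, follows Steinhardt et al. and Chao and Cheng.

For SGD, the mean-square stability limit is classical (Feuer and Weinstein, 1985; see also Jain et al., 2018, and Valeyre, 2026). The work closest to our question is Hu and Chklovskii (2012), which treats a constant threshold and white covariates. Approximating the active coordinates as always nonzero and the others as always zero, they derive the condition $\gamma<2/(s+2)$. Our results show that this approximation is too optimistic for a constant threshold over an infinite horizon, and too pessimistic for a growing one. We know of no earlier sharp stability limit for these algorithms.

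Diffusions with noise proportional to the risk describe SGD in high dimensions (Wang et al., 2017; Collins-Woodfin and Paquette, 2023). Running such a diffusion on the clock of its accumulated loss is an idea of Mori et al. (2022). We use an exact discrete version of that clock, and observe that it yields a comparison principle for gRDA. Section 4 is related to the edge of stability (Cohen et al., 2021; Wang and Garg, 2026) and to the sparsifying effect of large steps reported by Andriushchenko et al. (2023).

**Notations.** Positive parts, absolute values and inequalities of vectors are coordinatewise. The Euclidean norm is $\|\cdot\|$, and $\|x\|_H^2=x^\top Hx$. The support of $w^*$ is $S$, and $s=|S|\ge1$. A subscript $S$ denotes restriction to $S$, and is dropped from $H$ when the meaning is clear. We say that the algorithm *diverges* if $\liminf_n n^{-1}\log\|w_n\|>0$.

## 2. Brownian clock representation

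The following condition is assumed throughout.

**(D)** All $X_n$ and $\varepsilon_n$ are independent, $\varepsilon_n\sim N(0,\sigma^2)$ with $\sigma>0$, and $X_n\sim N(0,H)$. Here $H=\operatorname{diag}(h_1,\dots,h_d)$ and $0<\underline h\le h_j\le1$.

Put

$$\Delta_n=w_n-w^*,\qquad b_n^2=\sigma^2+\|\Delta_n\|_H^2,\qquad b_*^2=\sigma^2+\|w^*\|_H^2 .$$

Thus $b_n^2$ is the prediction risk of $w_n$, and $b_*^2$ is the variance of the response.

**Lemma 2.1.** *The data can be constructed from i.i.d. $N(0,1)$ variables $\zeta_n$ and an independent standard Brownian motion $W$ in $\mathbb R^{d+1}$ so that the following holds. With $B=H^{1/2}(W_1,\dots,W_d)^\top$,*

$$\theta_0=1,\qquad \theta_{n+1}=\theta_n+\gamma^2b_n^2\zeta_{n+1}^2,$$

$$v_{n+1}=v_n-\gamma\eta_{n+1}H\Delta_n+B(\theta_{n+1})-B(\theta_n).\tag{2.1}$$

*Here $\eta_{n+1}=\zeta_{n+1}(\zeta_{n+1}-\zeta'_{n+1})$ has mean one. The pair $(\zeta_{n+1},\zeta'_{n+1})$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F_n$ generated by $\zeta_1,\dots,\zeta_n$ and $W(\cdot\wedge\theta_n)$.*

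The proof is in Section S.1. Per unit of the clock $\theta$, the noise in (2.1) has constant size and the restoring drift has strength $1/(\gamma b_n^2)$. For $\kappa\ge0$ we therefore consider the following diffusion in $\mathbb R^S$:

$$dU(\theta)=-\frac{\kappa}{\theta}HU^+(\theta)\,d\theta+dB_S(\theta).\tag{2.2}$$

This equation is invariant under $U\mapsto U(c\,\cdot)/\sqrt c$. The distance between two solutions driven by the same $B$ is nonincreasing. The process $e^{-t/2}U(e^t)$ is a Langevin diffusion with invariant law

$$\pi_\kappa(dy)\propto\prod_{j\in S}\exp\Big\{-\frac{y_j^2}{2h_j}-\kappa(y_j^+)^2\Big\}dy_j .$$

We call $U$ *self-similar* if $U(\theta)/\sqrt\theta\sim\pi_\kappa$ at its starting time, and hence at all later times.

Each factor of $\pi_\kappa$ consists of two half-Gaussians. With $\rho_j=(1+2\kappa h_j)^{-1/2}$,

$$\pi_\kappa(y_j>0)=\frac{\rho_j}{1+\rho_j},\qquad \int y_j^2\,d\pi_\kappa\le1,\qquad Q(\kappa):=\int\|y^+\|_H^2\,d\pi_\kappa=\sum_{j\in S}\frac{h_j^2\rho_j^3}{1+\rho_j}.$$

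Heuristically, a self-sustained burst has $\theta/(\gamma b^2)\approx\kappa$ and $b^2\approx\theta Q(\kappa)$. This is possible only if $\gamma\kappa Q(\kappa)=1$ for some $\kappa$. Since $2\kappa h_j=\rho_j^{-2}-1$, we are led to define

$$\frac1{\gamma_c}=\max_{\kappa>0}\kappa Q(\kappa)=\max_{\kappa>0}\ \frac12\sum_{j\in S}h_j\rho_j(1-\rho_j).\tag{2.3}$$

The $j$th term peaks at $\rho_j=1/2$, that is, at $\kappa h_j=3/2$. Hence every maximizer lies in $[3/2,\,3/(2\underline h)]$, and

$$8/\operatorname{tr}H_S\le\gamma_c\le C_1/s,\tag{2.4}$$

where $C_1$ depends only on $\underline h$. The lower bound is attained exactly when the $h_j$, $j\in S$, are equal. In particular, $\gamma_c=8/s$ for $H=I_d$.

## 3. Stability analysis of gRDA

Fix $\delta\in(0,1)$. In Sections 3 and 4, the positive constants $\gamma_0,c,C$ depend only on $(\delta,\underline h,\mu)$. By (2.4), the restriction $\gamma\le\gamma_0$ holds automatically near $\gamma_c$ when $s$ is large.

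### 3.1. Below the critical step size

**Theorem 3.1 (Stability).** *Let $1/2<\mu<1$, $\lambda>0$, $v_0=0$ and $\gamma\le\min\{\gamma_0,(1-\delta)\gamma_c\}$. There is an event $\mathcal E$ with*

$$P(\mathcal E)\ge1-C\gamma^2b_*^2\log(2d)/\lambda^2$$

*and the following properties.*

*(a) On $\mathcal E$, for all $n$, we have $w_{n,j}=0$ for $j\notin S$ and $w_{n,j}w_j^*\ge0$ for $j\in S$.*

*(b) $\sup_n\mathbb E[b_n^2;\mathcal E]\le Cb_*^2$.*

*(c) On $\mathcal E$, $\|w_n\|=o(n^\mu)$, and $\bar w_N=N^{-1}\sum_{n<N}w_n$ satisfies $\bar w_N-w^*=O(N^{\mu-1})$. In particular, $\operatorname{sgn}\bar w_N=\operatorname{sgn}w^*$ for all large $N$.*

*Moreover, for every $\lambda>0$ the probability of divergence is less than one.*

The proof is in Section S.2.

### 3.2. Above the critical step size

**Theorem 3.2 (Divergence).** *Let $0<\mu<1$ and $(1+\delta)\gamma_c\le\gamma\le\gamma_0$. For every $\lambda>0$ and every $v_0$, gRDA diverges almost surely.*

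The next result shows that the growth of the threshold is essential in Theorem 3.1.

**Proposition 3.3 (Constant thresholds).** *Let $g_n\equiv\lambda\ge0$ and $(2+\delta)/\operatorname{tr}H\le\gamma\le\gamma_0$. Then the algorithm diverges almost surely.*

Both proofs are in Section S.3. The case $\lambda=0$ is SGD. Applied to the covariates in $S$ alone, it shows that the oracle SGD diverges above $(2+\delta)/\operatorname{tr}H_S$.

## 4. Sparsity at large step sizes

For $2/\operatorname{tr}H_S<\gamma<\gamma_c$, gRDA is stable although SGD on $S$ is not. It achieves this by using only part of $S$ at a time. Let $S_n$ be the support of $w_n$.

**Theorem 4.1.** *Under the conditions of Theorem 3.1,*

$$\limsup_{N\to\infty}\ \mathbb E\bigg[\Big|\frac1N\sum_{n<N}\big\{\gamma\operatorname{tr}(H_{S_n})\,b_n^2-2(b_n^2-\sigma^2)\big\}\Big|;\ \mathcal E\bigg]\le C\gamma^{c}b_*^2 .$$

The proof is in Section S.4. To interpret the result, take $H=I_d$ and $b_*/\sigma$ bounded. On $\mathcal E$, letting $N\to\infty$ and then $\gamma\to0$,

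$$\frac{\sum_{n<N}b_n^2|S_n|}{\sum_{n<N}b_n^2}=\frac2\gamma\Big(1-\frac{N\sigma^2}{\sum_{n<N}b_n^2}+o_P(1)\Big).$$

At $\gamma=7/s$, for example, the iterates use at most about $2/7$ of the true support in this weighted sense. Their average nevertheless recovers all of it.

## 5. Discussion and future works

The stability limit of gRDA is set by the active covariates alone, and it is at least four times that of SGD on those covariates. This is a statement about stability. We do not claim that the largest stable step size minimizes the risk.

Several questions remain. Our $\gamma_0$ is not explicit, and the window $\gamma=(1+o(1))\gamma_c$ is untreated. Theorem 3.2 gives no useful bound on the time at which divergence starts, which may be very long. Stability for $0<\mu\le1/2$ is open. Finally, the comparison argument uses a diagonal $H$, and the representation uses Gaussian data.

# Supplementary material

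## S.1. Comparison theory

**Proof of Lemma 2.1.** Given $\mathcal F_n$, define the unit vector $e_n=(-H^{1/2}\Delta_n,\sigma)/b_n$ and

$$G=\frac{W(\theta_{n+1})-W(\theta_n)}{\gamma b_n\zeta_{n+1}}.$$

By the strong Markov property, $G$ is standard Gaussian and independent of $(\mathcal F_n,\zeta_{n+1})$. Set $\zeta'_{n+1}=\langle G,e_n\rangle$ and $\tilde X_{n+1}=G+(\zeta_{n+1}-\zeta'_{n+1})e_n$. Then $\tilde X_{n+1}$ is standard Gaussian and independent of $\mathcal F_n$.

Define the data by $(H^{-1/2}X_{n+1},\varepsilon_{n+1}/\sigma)=\tilde X_{n+1}$. The residual is

$$r_{n+1}:=Y_{n+1}-X_{n+1}^\top w_n=b_n\langle\tilde X_{n+1},e_n\rangle=b_n\zeta_{n+1}.$$

Substituting in $v_{n+1}-v_n=\gamma r_{n+1}X_{n+1}$ gives (2.1). ∎

**Conventions.** By changing the signs of covariates, assume $w_j^*>0$ on $S$. Assume also $\gamma\le1/4$. Put

$$f_n=g_{n+1}-g_n,\qquad u_n=(v_{n,j}-g_n-w_j^*)_{j\in S},\qquad M_n=v_n-v_0+\gamma H\sum_{k<n}\Delta_k .$$

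The process $M_n$ is a martingale.

We also use the *one-sided recursion*. It updates $v_n$ as gRDA does, but sets $w_{n,j}=(v_{n,j}-g_n)^+$ on $S$ and $w_{n,j}=0$ off $S$. Lemma 2.1 applies to it unchanged.

In both recursions $\Delta_{n,S}=\phi_n(u_n)$, where $\phi_n$ acts coordinatewise. Each $\phi_{n,j}$ is nondecreasing, 1-Lipschitz, and equal to the identity on $[-w_j^*,\infty)$. Hence $\phi_n(x)\le x^+$ and $|\phi_n(x)|\le|x|$. In the one-sided recursion we also have $\phi_n(x)\ge x^+-w_S^*$. By (2.1),

$$u_{n+1}=u_n-\gamma\eta_{n+1}H\phi_n(u_n)+B_S(\theta_{n+1})-B_S(\theta_n)-f_n\mathbf 1.\tag{S.1}$$

An *instance* consists of $(d,H,w^*,\sigma,\gamma)$, a deterministic $v_0$, and any nondecreasing sequence $g_n\ge0$. Restarting at a later time gives another instance. So does multiplying $(v_0,w^*,\sigma,g)$ by a positive number, which rescales the trajectory.

In Lemmas S.2, S.3 and S.6 and Proposition S.4, asymptotic notation refers to an arbitrary sequence of instances with $\gamma\to0$ and with $\delta,\underline h$ fixed. "With high probability" (w.h.p.) means with probability tending to one along that sequence. A bound that eventually holds along every such sequence holds for all instances with $\gamma$ small enough. Initial values of (2.2) are independent of $(\zeta,W)$ and are included in $\mathcal F_0$.

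**Lemma S.1 (Lindley's recursion).** *Let $c\ge0$. If real numbers satisfy $x_{n+1}\le\max(x_n-c,A)+z_{n+1}-z_n$ with $z_0=0$, then*

$$x_n\le\max(x_0-cn,A)+2\max_{k\le n}|z_k|.$$

**Proof.** By induction, $x_n\le\max\{x_0-cn+z_n,\ A+\max_{k<n}(z_n-z_k)\}$. ∎

**Lemma S.2.** *Let $s\to\infty$, let $\kappa$ be bounded, and let $U$ be self-similar on $[1,\infty)$. Suppose $|F_j(x)-F_j(y)|\le C|x-y|(1+|x|+|y|)$ for a fixed $C$. For each fixed $\Theta$,*

$$\sup_{1\le\theta\le\Theta}\Big|\sum_{j\in S}\Big\{F_j\big(U_j(\theta)/\sqrt\theta\big)-\int F_j(y_j)\,d\pi_\kappa\Big\}\Big|=o_P(s).$$

**Proof.** At a fixed $\theta$ the summands are independent and centered, with bounded variance. Chebyshev's inequality handles any finite grid. The drift in (2.2) is uniformly Lipschitz, so $\mathbb E\sup_{\theta\le\Theta}U_j(\theta)^2$ is bounded. The expected largest oscillation of a summand over the grid cells therefore tends to zero with the mesh, uniformly in $j$ and in the instance. Markov's inequality completes the proof. ∎

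**Lemma S.3 (Comparison).** *Let $\kappa$ be zero or stay in a compact subset of $(0,\infty)$. Let $U$ solve (2.2) with $\mathbb E\|U(1)\|^2=O(s)$, and write $U_n=U(\theta_n)$. Fix $T$, and let $\nu\le\tau\le T/\gamma$ be stopping times with $\max_{n<\tau}\theta_n=O_P(1)$. Assume one of the following.*

*(a) $\kappa\gamma b_n^2\ge\theta_n$ for $\nu\le n<\tau$, and $\sup_nf_n\le\gamma^2$. Put $D_n=(U_n-u_n)^+$.*

*(b) The recursion is one-sided, $\kappa\gamma b_n^2\le\theta_n$ for $\nu\le n<\tau$, and $\|w^*\|=o(\sqrt s)$. Put $D_n=(u_n-U_n)^+$.*

*If $\|D_\nu\|=O_P(\sqrt s)$, then $\max_{\nu\le n\le\tau}\|D_n\|\le\|D_\nu\|+o_P(\sqrt s)$.*

**Proof.**

**Step 1. Localization.** Stop also at the first $n\ge\nu$ with $\theta_n>A$ or $\|D_n\|>A\sqrt s$. It suffices to prove the result for this earlier time. Indeed, the result then bounds the probability of the second kind of stop by $P(\|D_\nu\|>(A-1)\sqrt s)+o(1)$, and we can let $A\to\infty$. Note that $\mathbb E\sup_{\theta\le A}\|U(\theta)\|^2=O(s)$.

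**Step 2. The drift of $U$.** For $\kappa>0$, let $\ell=\theta_n\gamma\zeta_{n+1}^2/\kappa$, and define $J_n$ by

$$\int_{\theta_n}^{\theta_n+\ell}\frac\kappa\theta HU^+(\theta)\,d\theta=\gamma\zeta_{n+1}^2HU_n^++J_n .$$

Condition on $\mathcal F_n$ and $\zeta_{n+1}$. On this interval $\mathbb E\|U(\theta)\|^2\le\|U_n\|^2+s\ell$, so

$$\mathbb E\|U(\theta)-U_n\|\le\sqrt{s\ell}+\kappa\ell\big(\|U_n\|+\sqrt{s\ell}\big).$$

Also $|1/\theta-1/\theta_n|\le\ell$. It follows that, on $\{\theta_n\le A\}$,

$$\mathbb E[\|J_n\|\mid\mathcal F_n]\le C\gamma^{3/2}(\sqrt s+\|U_n\|).$$

Thus $\sum_{\nu\le n<\tau}\|J_n\|=o_P(\sqrt s)$. For $\kappa=0$ put $J_n=0$.

In case (a) we have $\theta_{n+1}\ge\theta_n+\ell$. Since the integrand is nonnegative,

$$U_{n+1}\le U_n-\gamma\zeta_{n+1}^2HU_n^+-J_n+B_S(\theta_{n+1})-B_S(\theta_n).$$

In case (b) the reverse inequality holds, including when $\kappa=0$.

**Step 3. Monotonicity.** W.h.p. $\gamma|\eta_n|\le1$ for all $n\le T/\gamma$. On this event, the map $x\mapsto x-\gamma\eta_{n+1}H\phi_n(x)$ is nondecreasing. Let $z_n=u_n\wedge U_n$ in case (a) and $z_n=u_n\vee U_n$ in case (b). Define the martingale differences

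$$\chi_{n+1}=\gamma(\eta_{n+1}-1)H\phi_n(z_n)-\gamma(\zeta_{n+1}^2-1)HU_n^+ .$$

Replace $u_n$ by $z_n$ on the right of (S.1). In case (a), $\phi_n(z_n)\le U_n^+$ gives

$$U_{n+1}-u_{n+1}\le D_n+\chi_{n+1}+|J_n|+f_n\mathbf 1 .$$

In case (b), $\phi_n(z_n)\ge U_n^+-w_S^*$ gives

$$u_{n+1}-U_{n+1}\le D_n-\chi_{n+1}+|J_n|+\gamma w_S^* .$$

Apply Lemma S.1, with $c=A=0$ there, to each coordinate. The last two terms contribute $o_P(\sqrt s)$ in norm. Since $\|z_n\|\le\|U_n\|+\|D_n\|$, Doob's inequality gives

$$\sum_j\mathbb E\max_{n\le\tau}\Big|\sum_{\nu\le k<n}\chi_{k+1,j}\Big|^2\le (T/\gamma)\,O(\gamma^2s)=o(s).\qquad∎$$

## S.2. Proofs for Section 3.1

**Proposition S.4.** *There are $\gamma_0$, $C$ and $q\in(1,2]$, depending only on $(\delta,\underline h)$, with the following property. If $\gamma\le\min\{\gamma_0,(1-\delta)\gamma_c\}$ and $u_0\le0$, the one-sided recursion satisfies $\sup_n\mathbb Eb_n^{2q}\le Cb_*^{2q}$.*

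**Proof.** By (2.4), $\gamma s\le C_1$. Put $R_n=\|u_n^+\|^2+b_*^2$. Then

$$\underline h\|u_n^+\|^2\le b_n^2\le\|u_n^+\|_H^2+b_*^2\le R_n.\tag{S.2}$$

**Step 1. One-step bounds.** Given $\mathcal F_n$, the variable $X_{n+1,j}r_{n+1}$ has mean $-h_j\Delta_{n,j}$, second moment $h_jb_n^2+2h_j^2\Delta_{n,j}^2$, and fourth moment at most $105b_n^4$.

For an $\mathcal F_n$-measurable $t\in(0,\infty]$, let $k_n(t)=\#\{j:u_{n,j}>-t\}$. For the coordinates counted, use

$$(u_{n+1,j}^+)^2\le(u_{n,j}^++\gamma X_{n+1,j}r_{n+1})^2 .$$

For the others, use $(u_{n+1,j}^+)^2\le(\gamma X_{n+1,j}r_{n+1})^4/t^2$. As $u_{n,j}^+\Delta_{n,j}=(u_{n,j}^+)^2$, we obtain

$$\mathbb E[R_{n+1}\mid\mathcal F_n]\le R_n-2\gamma(b_n^2-b_*^2)+\gamma^2(k_n(t)+2)b_n^2+105s\gamma^4b_n^4/t^2.\tag{S.3}$$

We also have $R_{n+1}\le R_n+2\gamma|\langle u_n^+,X_{n+1,S}\rangle r_{n+1}|+\gamma^2\|X_{n+1,S}\|^2r_{n+1}^2$. Minkowski's inequality gives

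$$\mathbb E[R_{n+1}^2\mid\mathcal F_n]\le(1+C\gamma)R_n^2.\tag{S.4}$$

**Step 2. The main claim.** Allow any $u_0$, and consider instances with $\gamma\to0$ and $b_*^2/R_0\to0$. Let $m=\lfloor T/\gamma\rfloor$. We claim that for each fixed $T$,

$$\gamma\sum_{n<m}\mathbb Eb_n^2\le(C_0+o(1))R_0,\tag{S.5}$$

where $C_0$ depends only on $(\delta,\underline h)$, and not on $T$.

If $\gamma s\le1$, this follows by summing (S.3) with $t=\infty$. So assume $\gamma s>1$, and rescale to make $R_0=s$. Then $b_*$ and $\|w^*\|$ are $o(\sqrt s)$. By (S.4),

$$\max_{n\le m}\mathbb ER_n^2=O(s^2),\qquad \mathbb E\theta_m=O(1),\qquad \mathbb E\max_{n<m}(\theta_{n+1}-\theta_n)^2=O(\gamma).\tag{S.6}$$

**Step 3. Iterating the comparison.** Call $\kappa\ge0$ *admissible* if there is $\Theta=\Theta(\kappa,\delta,\underline h)\ge1$ such that, for every $T$ and every sequence as above, w.h.p.

$$\kappa\gamma b_n^2\le\theta_n\quad\text{for all }n\le m\text{ with }\theta_n\ge\Theta.\tag{S.7}$$

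Zero is admissible, with $\Theta=1$.

Let $\kappa$ be admissible and let $U$ be self-similar. Let $\nu$ be the first $n$ with $\theta_n\ge\Theta$, and $\tau$ the first $n\ge\nu$ with $\kappa\gamma b_n^2>\theta_n$, both capped at $m$. Then $\tau=m$ w.h.p.

By (S.6) and Lemma S.2, w.h.p. $\theta_\nu\le\Theta+1$ and $\|U_\nu\|^2\le2s(\Theta+1)$. If $\kappa=0$, then $\|u_\nu^+\|^2\le s$. If $\kappa>0$ and $\theta_\nu\ge\Theta$, then (S.2) and (S.7) give $\|u_\nu^+\|^2\le(\Theta+1)s/(\kappa\underline h)$. If $\theta_\nu<\Theta$, then $\nu=m$ and the next display is vacuous.

Lemma S.3(b) therefore gives a constant $A=A(\kappa,\delta,\underline h)$ such that w.h.p.

$$\|(u_n-U_n)^+\|\le A\sqrt s\quad\text{for all }n\le m\text{ with }\theta_n\ge\Theta.\tag{S.8}$$

Use (S.2), Lemma S.2 and $\theta_m=O_P(1)$. W.h.p., for the same $n$,

$$b_n\le\sqrt{\theta_nQ(\kappa)}+(A+1)\sqrt s .$$

The ratio $Q(\kappa)/s$ is bounded below in terms of $(\kappa,\underline h)$. Hence $b_n^2\le(1+\delta)\theta_nQ(\kappa)$ once $\theta_n$ exceeds a larger constant, again independent of $T$.

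For $\kappa=0$ we have $\gamma Q(0)\le C_1$, so $1/(2C_1)$ is admissible. For $\kappa>0$ we have $\gamma\kappa Q(\kappa)\le1-\delta$ by (2.3), so $\kappa/(1-\delta^2)$ is admissible. Thus there are arbitrarily large admissible values.

**Step 4. Proof of (S.5).** Choose an admissible $\kappa\ge1$ so large, and $a>0$ so small, that $\pi_\kappa(y_j>-3a)\le1/(8C_1)$ for all $j$. By (S.8),

$$k_n(a\sqrt{\theta_n})\le\#\{j:U_{n,j}>-2a\sqrt{\theta_n}\}+\frac{A^2s}{a^2\theta_n}.$$

Apply Lemma S.2 to a Lipschitz function between the indicators of $(-2a,\infty)$ and $(-3a,\infty)$. We obtain $\Theta_*=\Theta_*(\delta,\underline h)$ such that w.h.p. the event

$$G_n=\big\{\gamma b_n^2\le\theta_n,\ \ \gamma k_n(a\sqrt{\theta_n})\le1/2\big\}$$

holds for all $n\le m$ with $\theta_n\ge\Theta_*$.

On $G_n$, use (S.3) with $t=a\sqrt{\theta_n}$. Its last term is then at most $105C_1\gamma^2b_n^2/a^2$. Off $G_n$, use $t=\infty$. For small $\gamma$ this gives

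$$\mathbb E[R_{n+1}\mid\mathcal F_n]\le R_n-\gamma b_n^2+2\gamma b_*^2+C\gamma b_n^2\mathbf 1_{G_n^c}.$$

Sum over $n<m$. By Cauchy–Schwarz and (S.6), the events $G_n^c\cap\{\theta_n\ge\Theta_*\}$ contribute $o(s)$. For the remaining times,

$$\gamma\sum_{n<m}\mathbb E[b_n^2;\theta_n<\Theta_*]=\frac1\gamma\sum_{n<m}\mathbb E[\theta_{n+1}-\theta_n;\theta_n<\Theta_*]\le s(\Theta_*+o(1)).$$

This proves (S.5).

**Step 5. Conclusion.** Fix $T=5C_0/\underline h$. By (S.2), (S.5) and restarting, there are $\gamma_0$ and $\beta$ such that, for $\gamma\le\gamma_0$,

$$\frac1{m-1}\sum_{i=1}^{m-1}\mathbb E[R_{n+i}\mid\mathcal F_n]\le\frac{R_n}4\quad\text{on }\{R_n\ge\beta b_*^2\}.$$

By Hölder's inequality and (S.4), the same average of $\mathbb E[(R_{n+i}/R_n)^q\mid\mathcal F_n]$ is at most $4^{q-2}e^{CT(q-1)}$. This is at most $1/2$ for $q$ close to one. On $\{R_n<\beta b_*^2\}$, use (S.4) alone.

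Taking expectations, for each $n$ there is a deterministic $i\in[1,m)$ with

$$\mathbb ER_{n+i}^q\le\tfrac12\mathbb ER_n^q+Cb_*^{2q}.$$

If $u_0\le0$, then $R_0=b_*^2$. So $\mathbb ER_n^q\le Cb_*^{2q}$ along a sequence with gaps less than $m$, and (S.4) covers the gaps. ∎

**Proof of Theorem 3.1.** Run the one-sided recursion. By (2.1),

$$M_n=B(\theta_n)-B(1)-\gamma\sum_{k<n}(\eta_{k+1}-1)H\Delta_k .$$

By Proposition S.4, the last term is a martingale with mean squared norm at most $C\gamma^2b_*^2n$. Likewise $\mathbb E(\theta_n-1)\le C\gamma^2b_*^2n$.

For the Brownian term, we use Nemirovski's device of replacing $\ell_\infty$ by $\ell_p$ with $p=2+\log d$. We have

$$\tfrac12\sum_jh_j\partial_{jj}\|x\|_p^2\le(p-1)d^{2/p}\le e^2p .$$

So $\|B(\theta)-B(1)\|_p^2-e^2p(\theta-1)$ is a supermartingale. Optional stopping and Doob's inequality yield

$$P\Big(\max_{k\le n}\|M_k\|_\infty>x\Big)\le C\gamma^2b_*^2n\log(2d)/x^2 .$$

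Let $\mathcal E$ be the event that $\max_{k\le n}\|M_k\|_\infty\le g_n/4$ for all $n\ge1$. Summing over dyadic $n$ and using $\mu>1/2$ gives the stated bound on $P(\mathcal E)$.

For $j\notin S$ we have $v_{n,j}=v_{0,j}+M_{n,j}$. For $j\in S$,

$$v_{n+1,j}\ge\min(v_{n,j},0)+M_{n+1,j}-M_{n,j},$$

so Lemma S.1 gives

$$v_{n,j}\ge-|v_{0,j}|-2\max_{k\le n}|M_{k,j}|.\tag{S.9}$$

On $\mathcal E$, therefore, $|v_{n,j}|\le g_n$ off $S$ and $v_{n,j}\ge-g_n$ on $S$. The one-sided recursion then coincides with gRDA, which proves (a) and (b).

Since $\sum_{n\ge1}\mathbb Eb_n^2/g_n^2<\infty$, we have $\|w_n\|=o(g_n)$ outside a null set, which we remove from $\mathcal E$. On $\mathcal E$ it follows that $\gamma NH(\bar w_N-w^*)=M_N-v_N=O(g_N)$. This proves (c).

For the last assertion, note that $\|v_{n_0}\|_\infty\le g_{n_0}/2$ has positive probability for every $n_0\ge1$, because the first covariates may be arbitrarily small. Restart the argument from such a state. The two recursions again coincide forever, except with probability $O(n_0^{1-2\mu})$. This is less than one for large $n_0$. ∎

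## S.3. Proofs for Section 3.2

We first show that errors as large as the threshold force divergence. We then show that such errors occur infinitely often when $\gamma\ge(1+\delta)\gamma_c$.

**Lemma S.5.** *Let $g_n=\lambda n^\mu$ with $\lambda\ge0$ and $0\le\mu<1$. Let $(2+\delta)/\operatorname{tr}H\le\gamma\le\gamma_0(\delta,\underline h)$. Then the algorithm diverges almost surely on $\{\limsup_n b_n/(1+g_n)>0\}$.*

**Proof.** For a unit vector $e$, let $A=\|(I-\gamma XX^\top)e\|$. Then

$$A^2=1+\gamma\langle X,e\rangle^2(\gamma\|X\|^2-2),\qquad A\ge|1-\gamma\langle X,e\rangle^2| .$$

The second inequality bounds the negative part of $\log A$ in $L^2$ by an absolute constant. Lemma 1 of Laurent and Massart (2000) states that

$$P\big(\|X\|^2\le\operatorname{tr}H-2\sqrt{x\operatorname{tr}H^2}\big)\le e^{-x}.$$

So $\gamma\|X\|^2\ge2+\delta/2$, except with probability at most $e^{-c/\gamma}$. By Cauchy–Schwarz,

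$$\mathbb E\log A\ge\tfrac12\mathbb E\log\big(1+\gamma\delta\langle X,e\rangle^2/2\big)-Ce^{-c/(2\gamma)}\ge c'\gamma$$

for $\gamma\le\gamma_0(\delta,\underline h)$, uniformly in $e$. From here on, constants may depend on the instance.

Since $\|v_n-w_n\|_\infty\le g_n$,

$$\|v_{n+1}\|\ge A_{n+1}\|v_n\|-(1+g_n)\xi_{n+1}.$$

Here $A_{n+1}$ is $A$ in the direction of $v_n$, and the $\xi_n\ge0$ are i.i.d. and integrable. The variables $\log A_{n+1}$ have conditional mean at least $c'\gamma$ and bounded conditional variance.

Apply Doob's inequality on dyadic blocks to their centered sums, and Markov's inequality to the $\xi_n$. With conditional probability at least $1/2$ given the past at time $n$,

$$A_{n+1}\cdots A_{n+i}\ge C^{-1}e^{c'\gamma i/2}\quad\text{and}\quad \xi_{n+i}\le Ci^2\qquad\text{for all }i\ge1 .$$

As $1+g_{n+i}\le(1+g_n)(1+\lambda i)$, iteration on this event gives

$$\|v_{n+i}\|\ge A_{n+1}\cdots A_{n+i}\,\{\|v_n\|-C'(1+g_n)\}.$$

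Thus divergence has conditional probability at least $1/2$ once $\|v_n\|>C'(1+g_n)$.

Now suppose $b_n\ge(1+g_n)/k$ for a fixed $k$. Then $\|v_n\|\le C_kb_n$, and

$$\|v_{n+1}\|\ge b_n\big(\gamma\|X_{n+1}\|\,|\langle\tilde X_{n+1},e_n\rangle|-C_k\big).$$

This exceeds $C'(1+g_{n+1})$ with probability bounded below, uniformly in $n$ and $e_n$. So the conditional probability of divergence is at least some $c_k>0$ at each such time. By Lévy's zero–one law, this conditional probability converges to the indicator of divergence. If such times occur infinitely often, the indicator is one. ∎

**Proof of Proposition 3.3.** Since $b_n\ge\sigma$, Lemma S.5 applies with $\mu=0$. ∎

For the rest of this section, assume the conditions of Theorem 3.2. Let $\kappa$ be a maximizer in (2.3), and let $Q=Q(\kappa)$. Then $\kappa\gamma Q\ge1+\delta$, $s\ge8/\gamma$, and $Q/s$ is bounded below. Choose $a\in(0,1)$, $L\ge4$ and $p\in(0,1/4)$, depending only on $(\delta,\underline h,\mu)$, such that

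$$\sqrt Q-3a\sqrt s\ge\sqrt{\frac Q{1+\delta}},\qquad \frac6{\sqrt L}<a,\qquad 2\log_2\frac1{1-2p}\le\frac{1-\mu}2.\tag{S.10}$$

Call a solution of (2.2) *regular* on an interval if, throughout that interval,

$$\|U(\theta)\|\le2\sqrt{s\theta},\qquad \|U^+(\theta)\|_H\ge\sqrt\theta\,(\sqrt Q-a\sqrt s).$$

Let $\mathcal T$ be the set of $y$ for which the solution with $U(1)=y$ is regular on $[1,L]$ with probability greater than $1-p$. By Lemma S.2, a self-similar solution is regular on $[1,L^3]$ w.h.p. Hence $\pi_\kappa(\mathcal T)\to1$. We take $\gamma_0$ so small that $\pi_\kappa(\mathcal T)>1/2$.

Say that $u$ is a *burst of level $\theta$* if

$$\|(\sqrt\theta\,y-u)^+\|<a\sqrt{s\theta}\quad\text{for some }y\in\mathcal T .$$

If $u_n$ is a burst of level $\theta$, then $b_n\ge\|u_n^+\|_H\ge\sqrt{\theta Q/2}$.

**Lemma S.6 (Bursts grow).** *Let $T=3L/\underline h$ and $\gamma\le\gamma_0$. Suppose that $u_n$ is a burst of level $\theta$ and that $\sup_{k\ge n}f_k\le\gamma^2\sqrt\theta$. With conditional probability at least $1-2p$, a burst of level at least $L\theta$ occurs within $T/\gamma$ steps.*

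**Proof.** Restart and rescale so that $n=0$ and $\theta=1$. Let $U(1)=y$ be the point of $\mathcal T$ in the definition of the burst. Let $\tau$ be the first $n$ with $\theta_n\ge L$ or $\kappa\gamma b_n^2<\theta_n$, capped at $\lfloor T/\gamma\rfloor$. By Lemma S.3(a), w.h.p.

$$\|(U_n-u_n)^+\|\le2a\sqrt s\quad\text{for all }n\le\tau.\tag{S.11}$$

With probability at least $1-p-o(1)$, (S.11) holds and $U$ is regular on $[1,L]$. Work on this event.

If $\theta_\tau<L$, then $b_\tau\ge\|u_\tau^+\|_H\ge\sqrt{\theta_\tau}(\sqrt Q-3a\sqrt s)$. By (S.10), this gives $\kappa\gamma b_\tau^2\ge\theta_\tau$, so $\tau$ equals the cap. But $\theta_{n+1}-\theta_n\ge\gamma\zeta_{n+1}^2/\kappa$ before $\tau$, and $T\ge2\kappa L$. By the law of large numbers, this case has probability $o(1)$. We may therefore assume $\theta_\tau\ge L$.

It remains to find, outside an event of probability $o(1)$, a point $y'\in\mathcal T$ with

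$$\|\sqrt{\theta_\tau}\,y'-U_\tau\|\le4\sqrt{s\theta_\tau/L}.\tag{S.12}$$

Then (S.10)–(S.12) show that $u_\tau$ is a burst of level $\theta_\tau$. The last step of the clock can be long, so we distinguish two cases.

*Case $L\le\theta_\tau\le L^2$.* Let $U'$ be self-similar, started at time $1$ and driven by $B$. Put $y'=U'(\theta_\tau)/\sqrt{\theta_\tau}$. W.h.p. $\|U'(1)-U(1)\|\le4\sqrt s$, which gives (S.12).

The time $\theta_\tau$ is a stopping time for the filtration of $W$ enlarged by all the $\zeta_n$ and the initial values. If $y'\notin\mathcal T$, the strong Markov property and scaling show that $U'$ fails to be regular on $[\theta_\tau,L\theta_\tau]$ with conditional probability at least $p$. Since $U'$ is regular on $[1,L^3]$ w.h.p., the probability of being in this case with $y'\notin\mathcal T$ is $o(1)$.

*Case $\theta_\tau>L^2$.* Let $U''$ be self-similar, started at time $L$ and driven by $B$. Put $y'=U''(\theta_\tau)/\sqrt{\theta_\tau}$. W.h.p. $\|U''(L)-U(L)\|\le4\sqrt{sL}$, which again gives (S.12).

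Since $\theta_{\tau-1}<L$, the value $\theta_\tau$ is determined by the $\zeta_n$ and by $W$ up to time $L$. It is thus independent of $U''$. So $y'\sim\pi_\kappa$ in this case, and $\pi_\kappa(\mathcal T)\to1$. ∎

The value of $\gamma_0$ is now fixed. In the rest of this section, constants may depend on the whole instance, but not on the time or the state.

**Lemma S.7 (Bursts start).** *For each $K$ there is $c>0$ with the following property. If $\|u_n\|\le Kb_n$, then with conditional probability at least $c$, $u_{n+1}$ is a burst of level at least $\sigma^2$.*

**Proof.** Let $\mathcal O$ be the open set of $x\in\mathbb R^{d+1}$ such that $\|(y-H^{1/2}x_S)^+\|<a\sqrt s/2$ for some $y\in\mathcal T$. We claim that for every unit vector $e$ there is $x\in\mathcal O$ with $\langle x,e\rangle>0$.

Suppose first that $e_j\ne0$ for some $j\notin S$, or that $e_j>0$ for some $j\in S$. Take any point of $\mathcal O$ and move its $j$th coordinate far in the direction $\operatorname{sgn}e_j$. It stays in $\mathcal O$, which proves the claim.

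Otherwise $e\le0$ is supported on $S$. Under $\pi_\kappa$, the variables $y_j/\sqrt{h_j}$ are independent and stochastically smaller than $N(0,1)$. So $\langle H^{-1/2}y,e_S\rangle>0$ with probability at least $1/2$. As $\pi_\kappa(\mathcal T)>1/2$, some $y\in\mathcal T$ has this property, and the claim follows.

By compactness, there are $c'>0$ and finitely many balls in $\mathcal O$ such that, for each unit vector $e$, $\langle\cdot,e\rangle\ge c'$ on one of them. Suppose $\tilde X_{n+1}=tx$, with $x$ in the ball for $e_n$. Then

$$u_{n+1}=u_n-f_n\mathbf 1+\ell H^{1/2}x_S,\qquad \ell=\gamma t^2b_n\langle x,e_n\rangle\ge\gamma c't^2b_n .$$

Recall that $b_n\ge\sigma$ and $f_n\le\lambda$. For a large constant $t$ we thus have $\ell\ge\sigma$ and $\|u_n-f_n\mathbf 1\|\le a\sqrt s\,\ell/2$. Then $u_{n+1}$ is a burst of level $\ell^2$. Each of the finitely many dilated balls has positive Gaussian measure. ∎

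**Lemma S.8 (Return).** *For each $C_2$ there are $K,n_0,C_3$ with the following property. Suppose $n\ge n_0$ and $2Kb_n<\Phi:=\|u_n\|\le C_2g_n$. With conditional probability at least $1-p$, within $C_3\Phi$ steps there is a time $k$ with $\|u_k\|\le2Kb_k$ or $\|u_k\|\le\Phi/2$.*

**Proof.** Let $\omega=\min_{j\in S}w_j^*$ and $c_1=\gamma\underline h\omega/2$. Choose $n_0$ so that $f_k\le c_1$ for $k\ge n_0$. Put $N=\lceil\Phi/c_1\rceil$. Let $\tau$ be the first $k\ge n$ with $b_k\ge\Phi/K$, capped at $n+N$. Note that $\Phi>2K\sigma$. Below, $c$ and $C$ do not depend on $K$, and expectations are conditional on the state at time $n$.

**Step 1. A large error is often followed by a long pause.** Let $\beta_0>b_*$ be a large constant. Suppose $k\ge n$ and $b_k\in[\beta,2\beta)$, where $\beta_0\le\beta\le\Phi/K$. For $K$ large,

$$c\beta\le\|w_k\|_1\le C\beta\le g_k/25 .$$

Put $t=2/\sqrt\gamma$, and take $\operatorname{sgn}0=1$ here. With probability at least $c$,

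$$|\varepsilon_{k+1}|\le1\quad\text{and}\quad -X_{k+1,j}\operatorname{sgn}v_{k,j}\in[t,2t]\quad\text{for all }j\le d .$$

On this event, $r_{k+1}/\|w_k\|_1\in[t/2,3t]$, because $\beta_0$ is large. Each $v_{k,j}$ then moves against its own sign by an amount between $2\|w_k\|_1$ and $24\|w_k\|_1$. Hence

$$\|v_{k+1}\|_\infty\le g_k-\|w_k\|_1 .$$

While $w=0$, the increments of $v$ are the i.i.d. integrable vectors $\gamma X_iY_i$, and the threshold does not decrease. By Markov's inequality, with probability at least $1/2$ the iterate stays zero for at least $c\beta$ steps. During this pause, $b=b_*<\beta$.

Visits to $[\beta,2\beta)$ that are followed by such a pause are at least $c\beta$ apart. So the expected number of all visits during $[n,n+N)$ is at most $C(1+N/\beta)\le C\Phi/\beta$. Summing over $\beta=2^i\beta_0\le\Phi/K$,

$$\mathbb E\sum_{n\le k<\tau}b_k^2\le N\beta_0^2+C\Phi^2/K\le C\Phi^2/K .$$

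By Doob's inequality, with probability at least $1-C/K$,

$$\max_{n\le k\le\tau}\|M_k-M_n\|\le\Phi/(8\sqrt s).\tag{S.13}$$

**Step 2. The drift.** Let $F(x)=x-\gamma h_j\phi_{k,j}(x)-f_k$, so that $u_{k+1,j}=F(u_{k,j})+M_{k+1,j}-M_{k,j}$. For $|x|\ge\omega$, the number $\phi_{k,j}(x)$ has the sign of $x$ and modulus in $[\omega,|x|]$. For $|x|<\omega$ it equals $x$. It follows that

$$\pm F(x)\le\max(\pm x-c_1,\,2\omega).$$

On (S.13), Lemma S.1 gives

$$|u_{\tau,j}|\le\max\{|u_{n,j}|-c_1(\tau-n),\,2\omega\}+\Phi/(4\sqrt s).$$

Take $K$ so large that $C/K\le p$ and $2\omega\sqrt s\le\Phi/4$. If $\tau=n+N$, then $\|u_\tau\|\le\Phi/2$. Otherwise $\|u_\tau\|\le2\Phi\le2Kb_\tau$. ∎

**Proof of Theorem 3.2.** Let $n$ be large, and suppose $b_k<g_k$ at some time $k\in[n,2n]$. Then $\|u_k\|\le C_2g_k$ for a constant $C_2$. Starting at time $k$, proceed in three stages.

1. Apply Lemma S.8 until $\|u\|\le2Kb$. This takes at most $\log_2g_n+C$ applications, since $b\ge\sigma$. Their total duration is at most $Cg_n$.
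2. Apply Lemma S.7 to obtain a burst of level at least $\sigma^2$.
3. Apply Lemma S.6 at most $\log_2g_n+C$ times, until $b\ge g_{2n}$. Its condition on $f_k$ holds because $f_k\to0$, and each application multiplies the level by at least four.

By the strong Markov property and (S.10), all stages succeed within $Cg_n$ steps with probability at least

$$c(1-2p)^{2\log_2g_n}\ge c'n^{-(1-\mu)/2}.$$

The interval $[n,2n]$ contains at least $cn^{1-\mu}$ disjoint blocks of length $Cg_n$. Therefore

$$P\big(b_k<g_k\text{ for all }k\in[n,2n]\big)\le\exp\big(-cn^{(1-\mu)/2}\big)\to0 .$$

Hence, almost surely, $b_k\ge g_k$ infinitely often. Since $\gamma\operatorname{tr}H\ge8$ by (2.4), Lemma S.5 gives divergence. ∎

## S.4. Proof for Section 4

**Proof of Theorem 4.1.** It suffices to treat the one-sided recursion, without the restriction to $\mathcal E$. Write $\langle\cdot\rangle$ for the average over $n<N$. Write $\approx$ when a difference tends to zero in $L^1$ as $N\to\infty$. For $j\in S$, put

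$$x_{n,j}=v_{n,j}-g_n,\qquad z_{n,j}=x_{n+1,j}-x_{n,j}=\gamma X_{n+1,j}r_{n+1}-f_n .$$

**Step 1. An energy identity.** By (S.9), Doob's inequality and Proposition S.4, $\mathbb E|M_{N,j}-v_{N,j}|=o(N)$. Thus $\langle\Delta_j\rangle\approx0$. Since $w_{n,j}=x_{n,j}^+$,

$$w_{n+1,j}^2-w_{n,j}^2=2w_{n,j}z_{n,j}+z_{n,j}^2\mathbf 1\{j\in S_n\}+e_{n,j},\qquad |e_{n,j}|\le z_{n,j}^2\mathbf 1\{|x_{n,j}|\le|z_{n,j}|\}.$$

The average of the left side tends to zero in $L^1$. The first two terms on the right are bounded in $L^q$ with $q>1$. By the martingale law of large numbers, they may be replaced in the average by their conditional means.

Use $f_n\to0$ and $\langle w_j\Delta_j\rangle\approx\langle\Delta_j^2\rangle$, and sum over $j$. This gives

$$\big\langle\gamma\operatorname{tr}(H_{S_n})b^2-2(b^2-\sigma^2)\big\rangle\approx-2\gamma\Big\langle\sum_{j\in S_n}h_j^2\Delta_j^2\Big\rangle-\frac1\gamma\sum_{j\in S}\langle e_j\rangle.\tag{S.14}$$

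The first term on the right has $L^1$ norm at most $C\gamma b_*^2$.

**Step 2. Crossings of the threshold.** Let $a=\gamma^{3/4}b_*$. By Proposition S.4 and $\gamma s\le C_1$,

$$\limsup_N\sum_j\mathbb E\big\langle z_j^2\mathbf 1\{|z_j|>a\}\big\rangle\le\frac{Cs(\gamma b_*)^{2q}}{a^{2q-2}}\le C\gamma^{1+(q-1)/2}b_*^2 .$$

For the small jumps, let $\psi$ vanish on $(-\infty,-2a]$ and have $\psi''=\mathbf 1_{[-2a,2a]}$. Then $0\le\psi'\le4a$, and

$$\psi(x+z)-\psi(x)-\psi'(x)z\ge\tfrac12z^2\mathbf 1\{|x|\le|z|\le a\}.$$

Apply this at $(x_{n,j},z_{n,j})$, take expectations and telescope. Since $\mathbb E\psi(x_{N,j})$ is bounded in $N$,

$$\limsup_N\sum_j\mathbb E\big\langle z_j^2\mathbf 1\{|x_j|\le|z_j|\le a\}\big\rangle\le8a\gamma\sup_n\mathbb E\|\Delta_n\|_1\le Ca\gamma\sqrt s\,b_*\le C\gamma^{5/4}b_*^2 .$$

Substituting both bounds in (S.14) proves the theorem with $c=\min\{1/4,(q-1)/2\}$. ∎
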